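\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,bm,theorem}

\newtheorem{prp}{Proposition}[section]
\theorembodyfont{\rmfamily}
\newtheorem{algo}{Algorithm}[section]
\numberwithin{equation}{section}

\newcommand{\ep}{\varepsilon}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bBe}{\bm{\mathcal{B}}}
\newcommand{\bSi}{\bm{\Sigma}}
\newcommand{\bTh}{\bm{\Theta}}
\newcommand{\bGa}{\bm{\Gamma}}
\newcommand{\bOm}{\bm{\Omega}}
\newcommand{\bPsi}{\bm{\Psi}}
\newcommand{\bu}{\bm{u}}
\newcommand{\be}{\bm{e}}
\newcommand{\w}{\bm{w}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\A}{\bm{A}}
\newcommand{\B}{\bm{B}}
\newcommand{\bC}{\bm{C}}
\newcommand{\bF}{\bm{F}}
\newcommand{\bG}{\bm{G}}
\newcommand{\I}{\bm{I}}
\newcommand{\M}{\bm{M}}
\newcommand{\bT}{\bm{T}}
\newcommand{\bU}{\bm{U}}
\newcommand{\W}{\bm{W}}
\newcommand{\X}{\bm{X}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\zero}{\bm{0}}
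\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}
\title{A Short Proof of Uniform Ergodicity for Bayesian Linear Regression with Heavy-Tailed Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note concerns the data augmentation sampler for multivariate linear regression with normal scale mixture errors.
Hamura (2024) proved that, under a conjugate prior, the sampler is uniformly ergodic however heavy the tails of the errors are.
We first prove this theorem in a few lines, with no matrix calculation and no rank condition, by showing that the transition density dominates a multiple of the posterior density.
We then give a short proof of the geometric ergodicity result of the same paper for an improper prior, under a weaker assumption.

\par\vspace{4mm}
\noindent
{\it Key words and phrases:} Data augmentation; Minorization; Scale mixtures of normals; Uniform ergodicity.
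\end{abstract}

\section{Introduction}
\label{sec:introduction}
A regression model is often protected against outliers by giving each observation its own random precision.
The errors then follow a scale mixture of normals, and the posterior can be explored by a Gibbs sampler which alternates between the precisions and the parameters.
Error assessments for such a sampler rest on geometric or uniform ergodicity; see Jones and Hobert (2001).

Geometric ergodicity was established by Roy and Hobert (2010) and Hobert et al.\ (2018) for improper priors and by Backlund and Hobert (2020) for the normal-inverse Wishart prior, in each case for mixing densities which vanish fast enough at the origin.
Hamura (2024) removed this restriction for the normal-inverse Wishart prior, obtaining geometric ergodicity for any design and uniform ergodicity for a design of full rank, and also relaxed the condition of Roy and Hobert (2010).
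More recently, Hamura (2026) derived trace-class results for Student's $t$ errors, de la Cruz and Humeniy (2026) proved uniform ergodicity of three-block samplers under independent priors, and Brown and Khare (2026) proved it for a class of data augmentation samplers which includes the P\'olya-Gamma sampler.

The uniform ergodicity proof of Hamura (2024) is in the style of Choi and Hobert (2013).
The conditional density of the parameters is written in normal-inverse Wishart form and is bounded factor by factor.
This takes two determinant bounds, a calculation with the Woodbury formula, several inequalities for quadratic forms, and a projection inequality, which is where the rank condition enters.
The latent variables are then integrated out with the help of the covariance inequality.

In the first half of this note, we keep that last step and replace everything before it by one observation: if the square is not completed, the normalizing constant of the conditional density is visibly decreasing in the latent variables.
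The resulting argument proves both of the results of Hamura (2024) for the proper prior at once.\footnote{Our comparisons and numbering refer to the arXiv version of October 2024. De la Cruz and Humeniy (2026, Section 3.4) quote the uniform ergodicity theorem from what appears to be a later version, without mentioning a rank condition. We have not seen that version and claim no priority for dropping the condition.}
In the second half, we treat the improper prior, for which a weighted sum of squared residuals and the Gauss--Markov inequality give the drift condition directly.

\section{The Model and Algorithm}
\label{sec:model}
The data are $\Y = ( \y _1 , \dots , \y _n )^{\top } \in \mathbb{R} ^{n \times d}$ and $\X = ( \x _1 , \dots , \x _n )^{\top } \in \mathbb{R} ^{n \times p}$, and the parameter is $\bth = ( \bBe , \bSi )$, where $\bBe \in \mathbb{R} ^{p \times d}$ and $\bSi $ is a $d \times d$ positive definite matrix.
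For a probability density $h$ on $(0, \infty )$, the model is
\[
\y _i \mid u_i , \bth \sim {\rm N}_d ( \bBe ^{\top } \x _i , \bSi / u_i ) , \qquad u_i \sim h ,
\]
independently for $i = 1, \dots , n$.
Until Section \ref{sec:improper}, the prior is ${\rm N}_{p, d} ( \bBe | \B , \A , \bSi ) {\rm IW}_d ( \bSi | \nu , \bTh )$, that is,
\begin{equation}
p( \bth ) \propto | \bSi |^{- ( \nu + p + d + 1) / 2} \exp \Big( - \frac{1}{2} \tr [ \bSi ^{- 1} \{ \bTh ^{- 1} + ( \bBe - \B )^{\top } \A ^{- 1} ( \bBe - \B ) \} ] \Big) , \label{eq:prior}
\end{equation}
with $\B \in \mathbb{R} ^{p \times d}$, $\nu > d - 1$, and positive definite $\A $ and $\bTh $.
Put
\begin{gather*}
r_i ( \bth ) = ( \y _i - \bBe ^{\top } \x _i )^{\top } \bSi ^{- 1} ( \y _i - \bBe ^{\top } \x _i ) \ge 0 , \qquad g( \bth ) = p( \bth ) | \bSi |^{- n / 2} , \\
L(s) = \int_{0}^{\infty } e^{- s u / 2} u^{d / 2} h(u) du , \qquad Z( \bu ) = \int g( \bth ) \prod_{i = 1}^{n} e^{- r_i ( \bth ) u_i / 2} d\bth ,
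\end{gather*}
for $s \ge 0$ and $\bu = ( u_i )_{i = 1}^{n} \in [0, \infty )^n$.
The joint posterior density of $( \bth , \bu )$ is proportional to
\begin{equation}
g( \bth ) \prod_{i = 1}^{n} e^{- r_i ( \bth ) u_i / 2} u_i^{d / 2} h( u_i ) , \label{eq:joint}
\end{equation}
so that the posterior density of $\bth $ is
\[
\pi ( \bth ) = \frac{g( \bth )}{m} \prod_{i = 1}^{n} L( r_i ( \bth )) , \qquad \text{where} \quad m = \int g( \bth ) \prod_{i = 1}^{n} L( r_i ( \bth )) d\bth .
\]
The sampler alternates between the two conditional densities of (\ref{eq:joint}).
Conditioning on $\Y $ is left implicit.

\begin{algo}[Backlund and Hobert (2020)]
\label{algo:DA}
A move from $\bth $ to $\bth '$ consists of two steps.
\begin{itemize}
\item
Draw $\bu $ from $p( \bu | \bth ) = \prod_{i = 1}^{n} \{ e^{- r_i ( \bth ) u_i / 2} u_i^{d / 2} h( u_i ) / L( r_i ( \bth )) \} $.
\item
Draw $\bth '$ from $p( \bth ' | \bu ) = \{ g( \bth ' ) / Z( \bu ) \} \prod_{i = 1}^{n} e^{- r_i ( \bth ' ) u_i / 2}$.
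\end{itemize}
\end{algo}

Completing the square turns the second step into an inverse Wishart draw followed by a matrix normal draw, which is how the algorithm is usually stated.
That form is not needed in Section \ref{sec:unif}.

The transition density is $k( \bth ' | \bth ) = \int p( \bth ' | \bu ) p( \bu | \bth ) d\bu $.
It leaves $\pi $ invariant because each step preserves (\ref{eq:joint}).
Write $k^t$ for the $t$-step transition density and $\| \cdot \| _{\rm TV}$ for the total variation distance, taken as the supremum over events of the difference in probability.
The chain is geometrically ergodic if $\| k^t ( \cdot | \bth ) - \pi \| _{\rm TV} \le D( \bth ) \rho ^t$ for all $\bth $ and $t \ge 1$, with some $\rho < 1$ and some finite function $D$.
It is uniformly ergodic if $D$ can be taken constant.

\section{Uniform Ergodicity}
\label{sec:unif}
The main result holds for all $n$, $p$, $d$, $\X $, and $\Y $.

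\begin{prp}
\label{prp:unif}
If $L(0) = \int_{0}^{\infty } u^{d / 2} h(u) du$ is finite, then Algorithm \ref{algo:DA} is uniformly ergodic.
More precisely, $\ep = m / \{ Z( \zero ) L(0)^n \} $ belongs to $(0, 1]$ and
\[
\sup_{\bth } \| k^t ( \cdot | \bth ) - \pi \| _{\rm TV} \le (1 - \ep )^t , \qquad t = 1, 2, \dots .
\]
\end{prp}

Proposition 4.1 of Hamura (2024) is the first assertion for nonsingular $\X ^{\top } \X $.
Proposition 3.1 of that paper, which gives geometric ergodicity when $\int_{0}^{\infty } u^{d / 2 + 2} h(u) du < \infty $, also follows, since $u^{d / 2} \le 1 + u^{d / 2 + 2}$.

\bigskip

\noindent
{\bf Proof of Proposition \ref{prp:unif}.} \ \ The function $g$ is proportional to the density (\ref{eq:prior}) with $\nu + n$ in place of $\nu $, and is therefore integrable.
Since $r_i \ge 0$,
\begin{equation}
0 < Z( \bu ) \le Z( \zero ) = \int g( \bth ) d\bth < \infty . \label{eq:Z}
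\end{equation}
Likewise $0 < L(s) \le L(0)$, so that $0 < m \le Z( \zero ) L(0)^n$.
Next, for $s, s' \ge 0$, we have Chebyshev's covariance inequality
\begin{equation}
L(0) L(s + s' ) \ge L(s) L( s' ) . \label{eq:L}
\end{equation}
Indeed, the left side minus the right side is
\[
\frac{1}{2} \int_{0}^{\infty } \! \int_{0}^{\infty } ( e^{- s u / 2} - e^{- s v / 2} ) ( e^{- s' u / 2} - e^{- s' v / 2} ) (u v)^{d / 2} h(u) h(v) du dv ,
\]
and the integrand is nonnegative.
Using (\ref{eq:Z}) in the definition of $k$, and then (\ref{eq:L}), we obtain
\begin{equation}
k( \bth ' | \bth ) \ge \frac{g( \bth ' )}{Z( \zero )} \prod_{i = 1}^{n} \frac{L( r_i ( \bth ) + r_i ( \bth ' ))}{L( r_i ( \bth ))} \ge \frac{g( \bth ' )}{Z( \zero )} \prod_{i = 1}^{n} \frac{L( r_i ( \bth ' ))}{L(0)} = \ep \pi ( \bth ' ) \label{eq:doeblin}
\end{equation}
for all $\bth $ and $\bth '$.

The rest is Doeblin's classical argument.
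By (\ref{eq:doeblin}), each move can be realized by tossing an independent coin and, with probability $\ep $, drawing the new state from $\pi $.
As $\pi $ is invariant, the state at time $t$ has density $\pi $ conditionally on the event that one of the first $t$ tosses succeeds.
This event fails with probability $(1 - \ep )^t$.
\hfill$\Box$

\bigskip

The prior entered only through $Z( \zero ) < \infty $.
The proposition thus holds for Algorithm \ref{algo:DA} under any prior density for which $| \bSi |^{- n / 2}$ has a finite mean.
The constant $\ep $ is the acceptance probability of the rejection sampler which proposes from $g / Z( \zero )$ and accepts with probability $\prod_{i = 1}^{n} \{ L( r_i ( \bth )) / L(0) \} $; one should expect it to be very small for large $n$.
In this form, the result parallels that of Mira and Tierney (2002) on the uniform ergodicity of the slice sampler for an integrable function times a bounded one.

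\section{Geometric Ergodicity Under an Improper Prior}
\label{sec:improper}
Now take $p( \bth ) = | \bSi |^{- (d + 1) / 2}$ and $h(u) = {\rm Ga} (u | \nu / 2, \nu / 2)$, in the shape-rate parametrization, so that $\nu > 0$ denotes the degrees of freedom of Student's $t$ errors.
Algorithm \ref{algo:DA} is then the sampler of Section 4 of Roy and Hobert (2010).
Here $Z( \zero ) = \infty $, and we use a drift condition instead of (\ref{eq:Z}).

Let $\W = ( \X , \Y ) = ( \w _1 , \dots , \w _n )^{\top }$ have rank $p + d$, which entails $n - p \ge d$.
For positive weights $c_1 , \dots , c_n$, define the weighted leverages $\ell _1 , \dots , \ell _n$ by
\[
\bC = \Diag ( c_1 , \dots , c_n ) , \qquad \M = \W ^{\top } \bC \W , \qquad \ell _i = c_i \w _i^{\top } \M ^{- 1} \w _i .
\]

\begin{prp}
\label{prp:improper}
In the setting of this section, suppose that some positive weights satisfy
\begin{equation}
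(n - p) \max_{1 \le i \le n} \ell _i < \nu + d - 2 . \label{eq:condition}
\end{equation}
Then the posterior is proper and Algorithm \ref{algo:DA} is geometrically ergodic.
\end{prp}

Proposition 5.1 of Hamura (2024) assumes that $(n - p) \tr ( \M ^{- 1} ) < \nu + d - 2$ for the weights $c_i = 1 / ( \eta + \| \w _i \| ^2 )$ with some $\eta > 0$.
This implies (\ref{eq:condition}), because then $\ell _i \le c_i \| \w _i \| ^2 \tr ( \M ^{- 1} ) \le \tr ( \M ^{- 1} )$.
Since leverages never exceed one, the condition $n < \nu + p - 2$ of Roy and Hobert (2010) implies (\ref{eq:condition}) as well.

Other weights can do better.
If every $p + d$ of the $\w _i$ are linearly independent, a theorem of Forster (2002) provides a nonsingular matrix $\bG $ such that $\sum_{i = 1}^{n} \bG \w _i ( \bG \w _i )^{\top } / \| \bG \w _i \| ^2 = \{ n / (p + d) \} \I $.
The weights $c_i = \| \bG \w _i \| ^{- 2}$ give $\ell _i = (p + d) / n$, so that for such data $\nu \ge p + 2$ suffices whatever the sample size.
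This remark is not used below.

We work with the energy function
\[
V( \bth ) = \sum_{i = 1}^{n} c_i r_i ( \bth ) .
\]
Roy and Hobert (2010) used unit weights.
The function $V$ belongs to the class introduced by Hamura (2024), who chose a different member, $\tr ( \bSi ^{- 1} ) + \tr ( \bBe \bSi ^{- 1} \bBe ^{\top } )$, and proved for it the analogue of (\ref{eq:residual}) below.
With our choice, the conditional mean is bounded by a linear function of the $1 / u_i$, so that neither a concavity argument nor a division into cases is required.

We also use Harris' theorem in the following form (Hairer and Mattingly, 2011, Theorem 1.2).
Let a Markov kernel $K$ and a finite function $V \ge 0$ satisfy $K V \le \lambda V + b$ with $\lambda \in (0, 1)$ and $b \in [0, \infty )$.
Suppose that for each $R > 0$ there are $\delta > 0$ and a probability measure $Q$ with $K( \bth , \cdot ) \ge \delta Q$ whenever $V( \bth ) \le R$.
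Then $K$ has a unique invariant probability measure $\Pi $, and $\| K^t ( \bth , \cdot ) - \Pi \| _{\rm TV} \le D \{ 1 + V( \bth ) \} \rho ^t$ for some constants $D < \infty $ and $\rho < 1$.

\bigskip

\noindent
{\bf Proof of Proposition \ref{prp:improper}.} \ \ Let $K$ be the kernel with density $k$, let $\bU = \Diag \bu $, and put
\[
\bOm = ( \X ^{\top } \bU \X )^{- 1} , \quad \bGa = \bOm \X ^{\top } \bU \Y , \quad \be _i = \y _i - \bGa ^{\top } \x _i , \quad \bPsi = \sum_{i = 1}^{n} u_i \be _i \be _i^{\top } .
\]
We have $( \X , \Y - \X \bGa ) = \W \bT $ for a unit triangular matrix $\bT $, and $\X ^{\top } \bU ( \Y - \X \bGa ) = \zero $.
Hence
\begin{equation}
\bT ^{\top } \w _i = \begin{pmatrix} \x _i \\ \be _i \end{pmatrix} , \qquad \bT ^{\top } \W ^{\top } \bU \W \bT = \begin{pmatrix} \bOm ^{- 1} & \zero \\ \zero & \bPsi \end{pmatrix} , \label{eq:block}
\end{equation}
and in particular $\bPsi $ is positive definite.
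As $\sum_{i = 1}^{n} u_i r_i ( \bth ) = \tr [ \bSi ^{- 1} \{ \bPsi + ( \bBe - \bGa )^{\top } \bOm ^{- 1} ( \bBe - \bGa ) \} ]$, the conditional distributions in Algorithm \ref{algo:DA} are
\[
u_i | \bth \sim {\rm Ga} \Big( \frac{\nu + d}{2} , \frac{\nu + r_i ( \bth )}{2} \Big) , \quad \bSi | \bu \sim {\rm IW}_d (n - p, \bPsi ^{- 1} ) , \quad \bBe | \bSi , \bu \sim {\rm N}_{p, d} ( \bGa , \bOm , \bSi ) .
\]
Thus $E[ \bSi ^{- 1} | \bu ] = (n - p) \bPsi ^{- 1}$ and, given $( \bSi , \bu )$, the residual $\y _i - \bBe ^{\top } \x _i$ has mean $\be _i$ and covariance matrix $( \x _i^{\top } \bOm \x _i ) \bSi $.
By $d \le n - p$ and (\ref{eq:block}),
\begin{equation}
E[ r_i ( \bth ) | \bu ] = d \, \x _i^{\top } \bOm \x _i + (n - p) \be _i^{\top } \bPsi ^{- 1} \be _i \le (n - p) \w _i^{\top } ( \W ^{\top } \bU \W )^{- 1} \w _i . \label{eq:residual}
\end{equation}

The Gauss--Markov inequality states that
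\[
( \W ^{\top } \bU \W )^{- 1} \le \M ^{- 1} \W ^{\top } \bC \bU ^{- 1} \bC \W \M ^{- 1} ;
\]
the difference of the two sides is $\bF ^{\top } \bU \bF $ with $\bF = \bU ^{- 1} \bC \W \M ^{- 1} - \W ( \W ^{\top } \bU \W )^{- 1}$.
Summing (\ref{eq:residual}) with weights $c_i$ therefore gives
\[
E[ V( \bth ) | \bu ] \le (n - p) \tr \{ \M ( \W ^{\top } \bU \W )^{- 1} \} \le (n - p) \sum_{i = 1}^{n} \frac{c_i \ell _i}{u_i} .
\]
Condition (\ref{eq:condition}) forces $\nu + d > 2$, so that $E[ 1 / u_i | \bth ] = \{ \nu + r_i ( \bth ) \} / ( \nu + d - 2)$ and
\[
K V \le \lambda V + \lambda \nu \sum_{i = 1}^{n} c_i , \qquad \lambda = \frac{(n - p) \max_i \ell _i}{\nu + d - 2} < 1 .
\]
This is the drift condition.

If $V( \bth ) \le R$, then $0 \le r_i ( \bth ) \le R / c_i$ for every $i$, whence
\[
p( \bu | \bth ) \ge \prod_{i = 1}^{n} \Big( \frac{\nu }{\nu + R / c_i} \Big) ^{( \nu + d) / 2} {\rm Ga} \Big( u_i \Big| \frac{\nu + d}{2} , \frac{\nu + R / c_i}{2} \Big) .
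\]
The right side does not involve $\bth $, and integrating it against $p( \bth ' | \bu )$ yields the minorization condition.
By Harris' theorem, the chain converges geometrically to its unique invariant probability measure $\Pi $.

It remains to identify $\Pi $.
The unnormalized posterior $\mu (d\bth ) = g( \bth ) \prod_{i = 1}^{n} L( r_i ( \bth )) d\bth $ is $\sigma $-finite, has total mass $m \in (0, \infty ]$, and is invariant by Tonelli's theorem.
Choose a set $S$ with $\mu (S) < \infty $ and $\Pi (S) > 0$.
Fatou's lemma applied to $\mu (S) = \int K^t ( \bth , S) \mu (d\bth )$ gives $\mu (S) \ge m \Pi (S)$.
Hence $m < \infty $, and $\Pi = \mu / m$ by uniqueness.
\hfill$\Box$

\end{document}
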